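# A SHORT PROOF OF THE EFFICIENCY OF ESTIMATED MARKOVIAN DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction.

A decision maker who does not know the transition probabilities may estimate them and use a policy that is optimal for the estimate. Kobayashi, Fujikawa and Kurano [1] proved that, for bounded returns, his discounted loss tends to zero uniformly in the initial state when the estimated densities converge uniformly in $L^1$. They also treated the average return of finite, completely ergodic processes.

The discounted result is now usually derived from the simulation lemma of Kearns and Singh [2]. The shortest proof we know solves a recursive inequality between the two return functions (see [3, Appendix A]). Kara and Yüksel [4] compare the laws of the two processes instead. The closest work to ours is that of Lobel and Parr [3], who obtain the sharp constant by following the overlap of the two state distributions from day to day. They credit a similar device to [5].

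We take the overlap only once, on the transition densities themselves. Both processes then lie above a single process that loses a little mass each day, and the comparison reduces to the positivity of an integral. The same inequality gives both theorems of [1] under their original hypotheses.

The common part of two laws is the classical idea behind Doeblin's coupling [6], and the sharp constant is that of [3]. What we offer is the simplified argument. The best earlier proofs are already short, so the saving over them is modest; it is itemized at the end of § 4.1.

## § 2. Markovian Decision Processes.

We keep the notation of [1]. The state space $S$ and the action space $A$ are non-empty Borel sets, and the return $r(s,a,s')$ is a bounded Baire function. A law of motion $Q(\cdot/s,a)$ gives the distribution of the next state.

A policy $\pi=(\pi_1,\pi_2,\cdots)$ draws the $t$-th action from a conditional probability $\pi_t$ given the history. The policy that always applies the Baire map $f:S\to A$ is written $f^{(\infty)}$.

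Given $s_1=s$, the product $\pi_1Q\cdots\pi_tQ$ is the law of $(a_1,s_2,\cdots,a_t,s_{t+1})$. The integral of $r(s_t,a_t,s_{t+1})$ against it is the expected return on day $t$,

$$R^t(s,\pi)=\pi_1Q\cdots\pi_tQr .$$

We consider two criteria.

(1) The discounted case, with $0\le\alpha<1$:

$$\phi(s,\pi)=\sum_{t=1}^\infty\alpha^{t-1}R^t(s,\pi).$$

(2) The average case:

$$\Psi^{(T)}(s,\pi)=\frac1T\sum_{t=1}^TR^t(s,\pi),\qquad \Psi(s,\pi)=\liminf_{T\to\infty}\Psi^{(T)}(s,\pi).$$

A policy is optimal if it maximizes the criterion at every initial state.

## § 3. Estimated and True Markovian Decision Processes.

Let $Q_0$ be the true law of motion and $Q_1,Q_2,\cdots$ its estimates. A subscript $n$ on $R^t$, $\phi$ or $\Psi$ indicates the law $Q_n$.

Each $Q_n$ has a density $q_n(s'/s,a)$ with respect to a $\sigma$-finite measure $\mu$. This is Lebesgue measure in [1], and we use counting measure when $S$ is finite. As usual, densities are taken jointly measurable in $(s,a,s')$; such versions exist on a Borel set by Doob's theorem [7, V.58]. Put

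$$C_n=\sup_{s,a}\int|q_n(s'/s,a)-q_0(s'/s,a)|\,d\mu(s'),\qquad \theta_n=1-\tfrac12C_n\in[0,1].$$

Let $\omega=\sup r-\inf r$. If $\omega=0$, all policies have the same return and there is nothing to prove. Otherwise, replacing $r$ by $(r-\inf r)/\omega$ preserves the optimal policies and divides all differences of returns by $\omega$. In the lemmas and proofs we therefore assume $0\le r\le1$.

## § 4. Efficiency of the Estimated Processes.

The conditions are those of [1].

(A) The true process has an optimal policy $f_0^{(\infty)}$.

(B) For each $n\ge1$, the $n$-th estimated process has an optimal policy $f_n^{(\infty)}$.

(C) $C_n\to0$ as $n\to\infty$.

In [1] the last condition is printed with the label (D) but cited as (C).

### 4.1. Discounted Case.

Put

$$d_n=\sum_{t=1}^\infty\alpha^{t-1}(1-\theta_n^t)=\frac{1-\theta_n}{(1-\alpha)(1-\alpha\theta_n)} .$$

THEOREM 1. *Under* (A) *and* (B), *for every $s\in S$,*

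$$0\le\phi_0(s,f_0^{(\infty)})-\phi_0(s,f_n^{(\infty)})\le2\omega d_n\le\frac{\omega C_n}{(1-\alpha)^2}.$$

*Hence, if* (C) *also holds, $\phi_0(s,f_n^{(\infty)})\to\phi_0(s,f_0^{(\infty)})$ uniformly in $s$.*

One lemma is needed.

LEMMA 1. *For every $s$, $\pi$ and $t$, we have $|R_n^t(s,\pi)-R_0^t(s,\pi)|\le1-\theta_n^t$.*

PROOF. Let $K$ be the kernel with density $\min(q_0,q_n)$. Since $2\min(x,y)=x+y-|x-y|$, each $K(\cdot/s,a)$ has mass at least $\theta_n$. So the measure $\nu=\pi_1K\cdots\pi_tK$, which has $t$ factors $K$, has mass at least $\theta_n^t$.

For $i=0$ and $i=n$ we have $K\le Q_i$, so $\nu$ lies below the probability measure $\pi_1Q_i\cdots\pi_tQ_i$. What is left over is a non-negative measure of mass at most $1-\theta_n^t$. Integrating $r\in[0,1]$ against it gives

$$0\le R_i^t(s,\pi)-\nu r\le1-\theta_n^t\qquad(i=0,n).$$

The two returns thus lie in one interval of length $1-\theta_n^t$. ∎

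PROOF OF THEOREM 1. Summing Lemma 1 with weights $\alpha^{t-1}$ gives $|\phi_n-\phi_0|\le d_n$ for every state and policy. By this and (B),

$$\phi_0(s,f_0^{(\infty)})\le\phi_n(s,f_0^{(\infty)})+d_n\le\phi_n(s,f_n^{(\infty)})+d_n\le\phi_0(s,f_n^{(\infty)})+2d_n .$$

The loss is non-negative by (A), and the last bound of the theorem follows from $\theta_n\le1$. ∎

REMARK. The final chain of inequalities is standard. The simplification lies in the estimate that precedes it.

The recursive proof has four steps:

1. Derive the functional equation of the return in each process.
2. Insert a mixed term and apply the triangle inequality.
3. Apply Hölder's inequality, with a bound on the return function.
4. Solve the resulting inequality.

Lemma 1 replaces these by two facts: $K$ lies below both laws, and it has mass at least $\theta_n$. It also gives the sharp constant, which the recursion does not.

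In [3] a new minimum is formed on each day. This requires an inequality relating successive overlaps, and then a three-term decomposition of the error. Both disappear when the minimum is taken before the product.

### 4.2. Average Case.

Now let $S$ and $A$ be finite. The further conditions are these.

(D) Under $Q_0$, the chain of each $f^{(\infty)}$ is completely ergodic. We use only that it has a single recurrent class.

(E) $C_n'=\max_{s,a,s'}|q_n(s'/s,a)-q_0(s'/s,a)|\to0$.

Since $C_n\le|S|C_n'$, condition (E) gives $\theta_n\to1$. No ergodicity is required of the estimates.

THEOREM 2. *Let $S$ and $A$ be finite, and assume* (A), (B) *for the average return, together with* (D) *and* (E). *Then $\Psi_0(s,f_n^{(\infty)})\to\Psi_0(s,f_0^{(\infty)})$ for every $s$. In fact, equality holds for all large $n$.*

This contains Theorem 2 of [1], where the first $\Psi_0$ is misprinted as $\phi_0$. We pass from a finite horizon to the long run by the following elementary fact.

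LEMMA 2. *For every $n$, $f$, $T$ and $s$,*

$$\min_v\Psi_n^{(T)}(v,f^{(\infty)})\le\Psi_n(s,f^{(\infty)})\le\max_v\Psi_n^{(T)}(v,f^{(\infty)}).$$

PROOF. Cut time into blocks of $T$ days. Given that a block starts at $v$, its expected return per day is $\Psi_n^{(T)}(v,f^{(\infty)})$. Hence the expected average over any number of complete blocks lies between the stated bounds. An incomplete last block changes the average over $M$ days by at most $T/M$, which tends to $0$. ∎

PROOF OF THEOREM 2. For a finite chain with one recurrent class, the Cesàro means of the powers of the transition matrix converge to a matrix with identical rows [8, Appendix A]. So by (D), $\Psi_0^{(T)}(s,f^{(\infty)})$ tends to a number $g(f)$ independent of $s$, and $\Psi_0(s,f^{(\infty)})=g(f)$.

Let $\varepsilon>0$. There are finitely many pairs $(s,f)$, so we can fix $T$ with $|\Psi_0^{(T)}(s,f^{(\infty)})-g(f)|\le\varepsilon$ for all of them.

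For large $n$ we have $1-\theta_n^T\le\varepsilon$. Lemma 1 then puts every $\Psi_n^{(T)}(s,f^{(\infty)})$ within $2\varepsilon$ of $g(f)$, and by Lemma 2 the same is true of $\Psi_n(s,f^{(\infty)})$. Therefore

$$g(f_n)\le g(f_0)\le\Psi_n(s,f_0^{(\infty)})+2\varepsilon\le\Psi_n(s,f_n^{(\infty)})+2\varepsilon\le g(f_n)+4\varepsilon .$$

Thus $g(f_n)\to g(f_0)$. Since $g$ takes finitely many values, equality holds from some $n$ on. ∎

REMARK. Approximation of the average return by a finite horizon appears in [2]. It is also used in [9], on Borel spaces and with ergodicity assumed uniformly over the estimates. Perturbation bounds based on the bias function are given in [10]. For exact optimality under small perturbations, see also [11].

## § 5. Example (Sharpness of Theorem 1).

We show that the short argument loses nothing. The example extends the two-state example of [3] from the error in evaluating one policy to the loss from choosing one. A related sharpness result is in [12].

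Fix $\alpha\in[0,1)$ and $\theta\in(0,1)$, and put

$$L=\sum_{t\ge1}\alpha^{t-1}\theta^t,\qquad d=\frac1{1-\alpha}-L,\qquad\rho=\min(1,d/L).$$

Let $S=\{*,0,1\}$ and $A=\{a,b\}$, with $0$ and $1$ absorbing. A transition into $1$ returns $1$, and a transition into $0$ returns $0$. A transition into $*$ returns $\rho$ under action $a$, and $0$ under action $b$.

From $*$, the system stays at $*$ with probability $\theta$, under either action and either law. Otherwise it moves to the exit shown in Table 1. Thus $\omega=1$, $\theta_n=\theta$ and $d_n=d$.

Table 1. (Exits from $*$ and discounted returns from $*$.)

| Action used at $*$ | Exit under $Q_0$ | Exit under $Q_n$ | $\phi_0$ | $\phi_n$ |
|---|---|---|---|---|
| $a$ | $1$ | $0$ | $\rho L+d$ | $\rho L$ |
| $b$ | $0$ | $1$ | $0$ | $d$ |

A finite discounted process has a non-randomized stationary optimal policy [8, Chapter 6], so it suffices to compare these two rows. Action $a$ is optimal for $Q_0$. Since $\rho L\le d$, action $b$ is optimal for $Q_n$. The loss from using $b$ is

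$$\rho L+d=\min\Big(2d,\ \frac1{1-\alpha}\Big).$$

Hence, for every $\alpha\in[0,1)$ and every value of $C_n$ in $(0,2)$, the smaller of the bound $2\omega d_n$ and the trivial bound $\omega/(1-\alpha)$ is attained.
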